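\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bc}{\mathbf}

\begin{document}

\title{Short Converse Proofs for Sum Modulo Two\\ with a Common Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the sum-rate lower bounds of Sefidgaran and
Tchamkerten for the zero-error computation of $X\oplus Y$ from separate
encodings of $(X,Z)$ and $(Y,Z)$, where $X-Z-Y$ is a binary Markov chain. For
the particular source of their main theorem, running the decoder on one flipped
input gives the stronger bound $1+H(Z)/2$, which is also the optimal sum-rate of
that source under vanishing error. For general binary Markov chains, their bound
is obtained from their coupling by subadditivity of entropy, without typical
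sequences.
\end{abstract}

\section{Introduction}
In 1979, K\"orner and Marton \cite{KM} found that, for symmetric binary sources
and vanishing error probability, linear codes can deliver $X\oplus Y$ at a
sum-rate below the Slepian-Wolf value $H(X,Y)$ \cite{SW}. No such gain is
possible if $H(X\oplus Y)\geq\min(H(X),H(Y))$ \cite[Exercise~16.23]{CK}.
Ahlswede and Han \cite{AH} merged the two coding techniques, and Nair and Wang
\cite{NW} obtained lower bounds on weighted sum-rates. Recently, Tsujino and
Watanabe \cite{TW} showed that the above condition is also necessary for
Slepian-Wolf coding to be optimal.

Sefidgaran and Tchamkerten \cite{ST} studied a zero-error variant in which both
transmitters also see a bit $Z$ such that $X-Z-Y$. They proved a sum-rate lower
bound for one family of sources \cite[Theorem~1]{ST}, and sketched the proof of
its extension to all binary Markov chains \cite[Theorem~2]{ST}. Their argument
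couples two copies of the source through the messages, sorts pairs of
$Z$-sequences by Hamming distance, and counts typical sequences. The extension
further relies on structural properties of a maximizing joint type, which are
stated without proof. We know of no other proof of either result.

In this paper, we prove both results in full. The first needs neither a coupling
nor any counting. If one transmitter's input is shifted by $Z$, the decoder
outputs $X\oplus Y\oplus Z$, and comparing this with $X\oplus Y$ reveals $Z$. A
single chain of entropy inequalities then gives a better bound than that of
\cite{ST}. The idea of running a decoder on a modified input is not new: Kuzuoka
and Watanabe \cite[Section~III]{KW} flip one coordinate of the decoder's side
information at a time. Here all the random bits of one transmitter are flipped
at once.

For general sources we obtain the same bound as \cite{ST}. We keep their
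coupling and their observation that the two copies differ by a shift which
depends only on the $Z$-sequences, and we reprove the latter. The rest of their
argument is replaced by subadditivity of entropy. The symmetry of the coupling
supplies the parameters of the bound directly, so no maximizer has to be
studied.

Section~\ref{sec:prelim} sets up the problem. The result for the particular
source is stated in Section~\ref{sec:result} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:general}, which does not depend on
these two sections, treats general sources.

\section{Preliminaries}\label{sec:prelim}
Let $X-Z-Y$ be a Markov chain of binary random variables, and let
$(\bc X,\bc Y,\bc Z)$ consist of $n$ independent copies of $(X,Y,Z)$. We write
$p\triangleq P(Z=0)$, $\bar p\triangleq 1-p$, and $h_b$ for the binary entropy.
Logarithms are to base two. For $0\leq b\leq a$, let
\[
 \varphi(a,b)\triangleq a\,h_b(b/a),\qquad \varphi(0,0)\triangleq0 .
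\]

In a scheme of block length $n$, the transmitters compute
$M_1=m_1(\bc X,\bc Z)$ and $M_2=m_2(\bc Y,\bc Z)$ and describe these messages
with uniquely decodable binary codes. The receiver outputs
$\mathcal D(M_1,M_2)$. The scheme is zero-error if this output equals
$\bc X\oplus\bc Y$ with probability one. A sum-rate $R_1+R_2$ is achievable if,
for every $\varepsilon>0$ and all large $n$, some zero-error scheme has total
expected codeword length at most $n(R_1+R_2+\varepsilon)$.

Put $M\triangleq(M_1,M_2)$. The expected length of a uniquely decodable code is
at least the entropy of what it encodes \cite[Theorem~4.1]{CK}, so
\begin{equation}
 n(R_1+R_2+\varepsilon)\geq H(M_1)+H(M_2)\geq H(M). \label{eq:rate}
\end{equation}
It is therefore enough to bound $H(M)/n$ from below for every scheme.

If $P(\bc x,\bc z)>0$ and $P(\bc y,\bc z)>0$, the Markov chain gives
$P(\bc x,\bc y,\bc z)>0$. For all such sequences, a zero-error scheme satisfies
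\begin{equation}
 \mathcal D\big(m_1(\bc x,\bc z),m_2(\bc y,\bc z)\big)=\bc x\oplus\bc y .
 \label{eq:decode}
\end{equation}

\section{Main Result}\label{sec:result}
We begin with the source of \cite[Theorem~1]{ST}:
\begin{equation}
\begin{aligned}
 &\text{given } Z=0:\quad X \text{ is a fair bit and } Y=1,\\
 &\text{given } Z=1:\quad Y \text{ is a fair bit and } X=1.
\end{aligned}\label{eq:source}
\end{equation}
The bound proved there is $R_1+R_2\geq1+L^*(p)$, where
\begin{align*}
 L^*(p)&\triangleq\min_{0\leq d\leq2p\bar p}L(p,d),\\
 L(p,d)&\triangleq h_b(p)+d-\varphi(p,d/2)-\varphi(\bar p,d/2).
\end{align*}

\begin{theorem}\label{th:main}
For the source \eqref{eq:source}, every achievable sum-rate satisfies
\begin{equation}
 R_1+R_2\geq1+\tfrac12h_b(p)\geq1+L^*(p). \label{eq:main}
\end{equation}
The second inequality is strict if $0<p<1$.
\end{theorem}

At $p=1/2$, the cut-set bound is $1$, the bound of \cite{ST} is
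$1+\log(4/3)\approx1.415$, and Theorem~\ref{th:main} gives $1.5$.

Under \eqref{eq:source}, the pair $(X,Y)$ takes three values, with
probabilities $p/2$, $\bar p/2$, and $1/2$. Hence
$1+\frac12h_b(p)=H(X,Y)$. The scheme $M_1=\bc X$, $M_2=\bc Y$ then shows that
no better lower bound on $H(M)/n$ exists. We do not determine the optimal
zero-error sum-rate, which may be larger. The vanishing error problem, however,
is settled for this source by the same proof.

\begin{corollary}\label{cor:vanishing}
For the source \eqref{eq:source}, suppose that the definition of achievability
allows error probability $\varepsilon$ instead of zero. Then the optimal
sum-rate is $1+\frac12h_b(p)$.
\end{corollary}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a zero-error scheme. By \eqref{eq:source}, the sum
$\bc S\triangleq\bc X\oplus\bc Y$ is uniform on $\{0,1\}^n$ and independent of
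$\bc Z$. Define
\[
 \bc Y'\triangleq\bc Y\oplus\bc Z,\qquad M_2'\triangleq m_2(\bc Y',\bc Z).
\]
We make two observations about this flipped input.

\emph{i.} Only the fair bits of $\bc Y$ are flipped, so $(\bc X,\bc Y',\bc Z)$
has the distribution of the source. With probability one, therefore,
\begin{equation}
 \mathcal D(M_1,M_2')=\bc X\oplus\bc Y'=\bc S\oplus\bc Z . \label{eq:flip}
\end{equation}

\emph{ii.} Since $Y_i=1\oplus S_iZ_i$, complementing $\bc S$ turns $\bc Y$ into
$\bc Y'$. Thus $M_2=f(\bc S,\bc Z)$ and $M_2'=f(\bc S\oplus\bc 1,\bc Z)$ for
the same function $f$, and
\begin{equation}
 H(M_2'|\bc S)=2^{-n}\sum_{\bc s}H\big(f(\bc s,\bc Z)\big)=H(M_2|\bc S).
 \label{eq:same}
\end{equation}

It follows that
\begin{align}
 nh_b(p)=H(\bc Z|\bc S)
 &\overset{(a)}{\leq}H(M_1|\bc S)+H(M_2'|\bc S)\nonumber\\
 &\overset{(b)}{\leq}2H(M|\bc S)\nonumber\\
 &\overset{(c)}{=}2\big(H(M)-n\big). \label{eq:chain}
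\end{align}
Here $(a)$ holds because $(\bc S,M_1,M_2')$ determines $\bc Z$ by
\eqref{eq:flip}, $(b)$ uses \eqref{eq:same}, and $(c)$ holds because $M$
determines $\bc S$. With \eqref{eq:rate}, this proves the first inequality in
\eqref{eq:main}.

For the second, take $d=2p\bar p$ in the definition of $L^*$:
\[
 L^*(p)\leq L(p,2p\bar p)=2p\bar p\leq\tfrac12h_b(p).
\]
The last step is a standard estimate (see, e.g., \cite{Top}). To check it, put
$t=1-2p$. The expansion
$1-h_b(p)=\sum_{k\geq1}t^{2k}/(2k(2k-1)\ln2)$ has positive coefficients that
sum to one, so $1-h_b(p)\leq t^2=1-4p\bar p$. Finally, if $0<p<1$, then
$\partial L/\partial d=1$ at $d=2p\bar p$, and so $L^*(p)<2p\bar p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vanishing}]
Let the error probability be at most $\varepsilon$. Then \eqref{eq:flip} also
fails with probability at most $\varepsilon$. By Fano's inequality, both
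$H(\bc Z|\bc S,M_1,M_2')$ and $H(\bc S|M)$ are at most $1+n\varepsilon$. Adding
these terms in steps $(a)$ and $(c)$ of \eqref{eq:chain} gives
\[
 nh_b(p)\leq2\big(H(M)-n\big)+3(1+n\varepsilon),
\]
and the converse follows from \eqref{eq:rate}. For achievability, the
transmitters ignore $\bc Z$. By the Slepian-Wolf theorem \cite{SW}, any sum-rate
above $H(X,Y)$ lets the receiver recover $(\bc X,\bc Y)$ with vanishing error
probability.
\end{proof}

\section{Generalization to Binary Markov Chains}\label{sec:general}
We now prove \cite[Theorem~2]{ST}. Given $0\leq d\leq2p\bar p$, put
$d'\triangleq d/2$ and let $0\leq w\leq d'$. Call a nonnegative vector
$\bc u=(u_1,u_2,u_3,u_4)$ \emph{admissible for $X$} if
\begin{equation}
 u_1\leq p-d',\ \ u_2\leq w,\ \ u_3\leq d'-w,\ \ u_4\leq\bar p-d',
 \label{eq:range}
\end{equation}
and
\begin{equation}
\begin{aligned}
 u_1+u_2+u_3&=P(X=0,Z=0),\\
 u_2-u_3+u_4&=P(X=0,Z=1)+w-d'.
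\end{aligned}\label{eq:linear}
\end{equation}
Admissibility for $Y$ is defined with $Y$ in place of $X$. Let
\begin{align*}
 F(\bc u,w)\triangleq{}&\varphi(p-d',u_1)+2\varphi(w,u_2)\\
 &+2\varphi(d'-w,u_3)+\varphi(\bar p-d',u_4),\\
 \Lambda(p,d)\triangleq{}&H(X,Y,Z)-\varphi(p,d')-\varphi(\bar p,d')\\
 &-\max_{\bc u,\bc v,w}\big[F(\bc u,w)+F(\bc v,w)\big].
\end{align*}
The maximum is over $0\leq w\leq d'$, $\bc u$ admissible for $X$, and $\bc v$
admissible for $Y$; it is $-\infty$ if there is no such triple. The function
$\Lambda$ is the one defined in \cite[Eq.~(13)]{ST}.\footnote{In the arXiv
version, the coefficient of $h_b(u_2/w)$ and $h_b(v_2/w)$ is printed as $2g$.
No number $g$ is defined there, and we read it as $2w$.}

\begin{theorem}\label{th:general}
For any binary Markov chain $X-Z-Y$, every achievable sum-rate satisfies
\[
 R_1+R_2\geq H(X|Z)+H(Y|Z)+\min_{0\leq d\leq2p\bar p}\Lambda(p,d).
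\]
\end{theorem}

\begin{proof}
Fix a zero-error scheme and write $\bc W\triangleq(\bc X,\bc Y,\bc Z)$. As in
\cite{ST}, let $\tilde{\bc W}=(\tilde{\bc X},\tilde{\bc Y},\tilde{\bc Z})$ be a
copy of $\bc W$ that is conditionally independent of it given $M$. Both copies
are encoded into $M$, and swapping them preserves their joint distribution. The
usual identity for conditionally independent copies (see, e.g.,
\cite[Section~2]{Tao}) reads
\begin{align}
 H(\bc W,\tilde{\bc W})&=H(M)+2H(\bc W|M)\nonumber\\
 &=2nH(X,Y,Z)-H(M). \label{eq:pair}
\end{align}
We bound the left-hand side using the following fact, which is
\cite[Lemma~2]{ST}. Its short proof closes this section.

\begin{lemma}\label{lem:shift}
With probability one,
$\bc X\oplus\tilde{\bc X}=\bc Y\oplus\tilde{\bc Y}=\bc G$, where $\bc G$ is a
function of $(\bc Z,\tilde{\bc Z})$.
\end{lemma}

\emph{i. Subadditivity.} Let $C_i\triangleq(Z_i,\tilde Z_i,G_i)$ if
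$Z_i\neq\tilde Z_i$, and $C_i\triangleq(Z_i,\tilde Z_i)$ otherwise. Let $T$ be
uniform on $\{1,\dots,n\}$ and independent of $(\bc W,\tilde{\bc W})$. Then
\begin{align}
 H(&\bc W,\tilde{\bc W})
 \overset{(a)}{=}H(\bc Z,\tilde{\bc Z})+H(\bc X,\bc Y|\bc Z,\tilde{\bc Z})
 \nonumber\\
 &\overset{(b)}{\leq}\sum_{i=1}^n
   \big[H(Z_i,\tilde Z_i)+H(X_i|C_i)+H(Y_i|C_i)\big]\nonumber\\
 &\overset{(c)}{\leq}n\big[H(Z_T,\tilde Z_T)+H(X_T|C_T)+H(Y_T|C_T)\big].
 \label{eq:sub}
\end{align}
By Lemma~\ref{lem:shift}, $(\bc X,\bc Y,\bc Z,\tilde{\bc Z})$ determines both
copies, which gives $(a)$, and each $C_i$ is a function of
$(\bc Z,\tilde{\bc Z})$, which gives $(b)$. Step $(c)$ drops the conditioning
on $T$.

\emph{ii. The parameters.} The triple $(X_T,Y_T,Z_T)$ is distributed as
$(X,Y,Z)$. Let $d'\triangleq P(Z_T=0,\tilde Z_T=1)$, and define $w$ and $\bc u$
by the first four rows of the following table.
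\[
\begin{array}{c|c|c}
 c & P(C_T=c) & P(C_T=c,\,X_T=0)\\ \hline
 (0,0)   & p-d'      & u_1\\
 (0,1,0) & w         & u_2\\
 (0,1,1) & d'-w      & u_3\\
 (1,1)   & \bar p-d' & u_4\\ \hline
 (1,0,0) & w         & u_2\\
 (1,0,1) & d'-w      & d'-w-u_3
\end{array}
\]
The last two rows follow from the second and third by swapping the copies,
because the swap exchanges $Z_T$ and $\tilde Z_T$, preserves $G_T$, and replaces
$X_T$ by $X_T\oplus G_T$.

Comparing the two columns of probabilities gives \eqref{eq:range}. Summing the
last column over the rows with $Z_T=0$, and then over those with $Z_T=1$, gives
\eqref{eq:linear}. So $\bc u$ is admissible for $X$. The same table for $Y_T$
has the same middle column and defines a vector $\bc v$ admissible for $Y$.
Since $\varphi(a,b)=\varphi(a,a-b)$, we read off
\begin{equation}
\begin{gathered}
 H(Z_T,\tilde Z_T)=h_b(p)+\varphi(p,d')+\varphi(\bar p,d'),\\
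 H(X_T|C_T)=F(\bc u,w),\quad H(Y_T|C_T)=F(\bc v,w).
\end{gathered}\label{eq:read}
\end{equation}
Moreover, $Z_T$ and $\tilde Z_T$ are i.i.d.\ given $(M,T)$, so
\[
 p-d'=\mathbb E\big[P(Z_T=0|M,T)^2\big]\geq p^2 ,
\]
that is, $d\triangleq2d'\leq2p\bar p$.

Now insert \eqref{eq:sub} and \eqref{eq:read} into \eqref{eq:pair}. As
$H(X,Y,Z)-h_b(p)=H(X|Z)+H(Y|Z)$, we obtain
\[
 \tfrac1nH(M)\geq H(X|Z)+H(Y|Z)+\Lambda(p,d),
\]
and the theorem follows from \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
This is the rectangle argument of communication complexity \cite{KN}. Condition
on $(\bc Z,\tilde{\bc Z})=(\bc z,\tilde{\bc z})$. Take any possible value
$(\bc x,\tilde{\bc x})$ of $(\bc X,\tilde{\bc X})$ and, separately, any possible
value $(\bc y,\tilde{\bc y})$ of $(\bc Y,\tilde{\bc Y})$. Then
$m_1(\bc x,\bc z)=m_1(\tilde{\bc x},\tilde{\bc z})$ and
$m_2(\bc y,\bc z)=m_2(\tilde{\bc y},\tilde{\bc z})$. By \eqref{eq:decode},
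$\bc x\oplus\bc y=\tilde{\bc x}\oplus\tilde{\bc y}$, that is,
$\bc x\oplus\tilde{\bc x}=\bc y\oplus\tilde{\bc y}$. The two sides were chosen
separately, so their common value depends only on $(\bc z,\tilde{\bc z})$.
\end{proof}

\begin{thebibliography}{11}
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of
binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2,
pp.~219--221, 1979.
\bibitem{SW} D.~Slepian and J.~Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4,
pp.~471--480, 1973.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press,
2011.
\bibitem{AH} R.~Ahlswede and T.~S. Han, ``On source coding with side information
via a multiple-access channel and related problems in multi-user information
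theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp.~396--412, 1983.
\bibitem{NW} C.~Nair and Y.~N. Wang, ``On optimal weighted-sum rates for the
modulo sum problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.
\bibitem{TW} Y.~Tsujino and S.~Watanabe, ``The condition for structured coding
to improve random coding in the binary modulo-sum problem,'' arXiv:2606.25570,
2026.
\bibitem{ST} M.~Sefidgaran and A.~Tchamkerten, ``Zero-error sum modulo two with
a common observation,'' in \emph{Proc. 2020 IEEE Inf. Theory Workshop}, 2021,
arXiv:2102.00697.
\bibitem{KW} S.~Kuzuoka and S.~Watanabe, ``On distributed computing for
functions with certain structures,'' arXiv:1602.08204, 2016.
\bibitem{Top} F.~Tops{\o}e, ``Bounds for entropy and divergence for
distributions over a two-element set,'' \emph{J. Inequal. Pure Appl. Math.},
vol.~2, no.~2, 2001.
\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,''
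\emph{Combin. Probab. Comput.}, vol.~19, no.~4, 2010, arXiv:0906.4387.
\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}.
Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
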